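\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage{algorithm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cE}{\mathcal E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\rbag}{\rho_{\mathrm{bag}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{Optimal Estimands for Constrained Gaussian Inference\\ without the Score Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inference under a cone constraint usually assumes that the constraint is correct. When it may be wrong, the target has to be defined anew. We ask how accurately linear contrasts can be estimated if one may choose \emph{any} estimand that satisfies the constraint and equals the true parameter whenever that parameter does. In the Gaussian model with known information matrix, the answer is governed by the mean $\delta$ of the Chi-bar-squared distribution used to test the constraint. For every closed convex cone we construct an estimand whose standardized contrasts can be estimated with error at most $(1+9\sqrt\delta)/\sqrt n$. Now take $k$ linearly independent inequalities whose correlation matrix has smallest eigenvalue at least inverse polynomial in $k$. We prove that no estimand improves on $\sqrt{\delta/n}$ for all contrasts by more than a factor $k^{o(1)}$, and that the likelihood ratio test of the inequalities is minimax up to the same factor. If the eigenvalues are bounded above and below, the optimal error has exact order $\sqrt{k/n}\,(\log k)^{-3/2}$. The customary estimand, the constrained minimizer of the expected loss, can be far from optimal. When $k$ treatments are compared with a control, its error is at least of order $\sqrt{k/n}\,(\log k)^{-3/2}$, while ours is $O(\sqrt{\log k/n})$.
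\end{abstract}

\section{Introduction}\label{sec:intro}

Many high dimensional models come with a large number of inequality constraints. Transmission rates in a network and ARCH coefficients are non-negative, mean responses increase with the dose, and treatments may be presumed no worse than a control. Yu, Gupta and Kolar \cite{ygk} show how to use a cone constraint in high dimensional inference. Their theory rests on a \emph{Score Condition}: the expected gradient of the loss is zero at the target. They leave open what can be done when this condition fails.

A basic way for it to fail is that the unconstrained minimizer of the expected loss lies outside the cone. One then has to decide what is being estimated. For example, let $X_j\sim N(\mu_j,1/n)$, $j=1,\dots,k$, be independent, with the constraint $\mu\ge0$. If some means may be negative, the usual target is the vector of positive parts $(\mu_j)_+$. For $k=1$ it can be estimated at rate $n^{-1/2}$. For large $k$, the contrast $k^{-1/2}\sum_j(\mu_j)_+$ has minimax error of order $\sqrt{k/(n\log k)}$ \cite{cailow}.

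This loss could be an artifact of the chosen target. A target only needs to obey the constraint, so that it keeps its interpretation, and to agree with the true parameter when the constraint is correct. We call any map with these two properties an \emph{estimand}. Does some estimand restore root-$n$ inference? If not, which is best, and how does the answer depend on the cone and on the design?

In this paper we study these questions in the Gaussian model with known information matrix. Let $\cE^*$ be the minimax error for the hardest standardized contrast, minimized over all estimands. Let $\delta$ be the mean of the Chi-bar-squared distribution that calibrates the likelihood ratio test of the constraint. Our main result is
\begin{equation}\label{eq:headline}
k^{-o(1)}\sqrt{\delta/n}\ \le\ \cE^*\ \le\ (1+9\sqrt\delta)/\sqrt n .
\end{equation}
The upper bound holds for every closed convex cone. It is attained by a new estimand, a projection that is smoothed in proportion to the violation of the constraint. The lower bound holds for any $k$ linearly independent inequalities whose correlation matrix has smallest eigenvalue at least $k^{-O(1)}$. For such systems, no definition of the target allows root-$n$ inference on all contrasts once $\delta$ grows like a power of $k$. When $\delta$ is small, the choice of target can reduce the dependence on $k$ from nearly $\sqrt k$ to $\sqrt{\log k}$. We also find the exact order of $\cE^*$ for well-conditioned systems. Finally, under the conditions of the lower bound, we show that the classical test of the inequalities is minimax up to a factor $k^{o(1)}$.

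\subsection{Related Work}

\paragraph{Inference when the constraint holds.}
\cite{shapiro} gives the general theory of Chi-bar-squared statistics. \cite{ygk} combines it with the decorrelated score of \cite{ningliu}. \cite{ketz} obtains uniformly valid tests near the boundary from an asymptotically normal one-step estimator, and \cite{fry} extends this to interacting constraints and high dimensional nuisance parameters, still with an asymptotically centered score. \cite{fk} chooses the metric of a projection estimator by a minimax criterion when the inequalities are true. \cite{wwg} studies the separation radius for testing against a cone alternative.

\paragraph{Inference when the model may be wrong.}
\cite{white} studies the minimizer of the expected loss under misspecification, and \cite{duchiruan} gives its local minimax theory under constraints in fixed dimension. \cite{vd} argues that estimands should be designed to reduce to the model parameter under the model and to remain estimable outside it. We adopt that view and add the constraint. \cite{hp} rules out regular estimation of nondifferentiable functionals. \cite{lns,cailow} develop moment matching and polynomial approximation for specific nonsmooth functionals. These lower bounds concern a given functional. We know of no earlier one that holds for all estimands obeying a constraint.

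\paragraph{Testing the constraint.}
\cite{kp,wolak} develop Chi-bar-squared tests of inequality constraints. \cite{davidov} studies safeguards for order restricted tests when the restrictions may fail. \cite{jn} gives lower bounds for testing positivity and shape constraints in white noise. \cite{bcg} proves a lower bound of order $\sqrt{k/n}\,(\log k)^{-3/2}$ for the orthant with identity covariance.

\medskip
Our lower bound is closest to \cite{jn,bcg}, and our one-dimensional priors are of their type. We add two arguments. A random choice of contrast turns these priors into a bound for every estimand. A geometric lemma then finds a hard subproblem inside an arbitrarily correlated system of inequalities. The lemma uses a ridge version of Lewis weight sampling \cite{talagrand,cohenpeng}, which was applied to one-sided losses in \cite{mmr}, together with restricted invertibility \cite{bt,ss}. Our estimand borrows the smoothing idea of bagging \cite{breiman,by}, and applies it to the population target.

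\subsection{Organization of the Paper}

Section \ref{sec:algorithm} defines the problem and the procedure. Section \ref{sec:theory} states the results and proves the main theorem. Section \ref{sec:conclusion} concludes. The remaining proofs are in the supplementary material.

\section{Algorithm}\label{sec:algorithm}

We observe
\begin{equation}\label{eq:model}
\tilde\beta\sim N(\beta^\circ,H^{-1}/n),\qquad \beta^\circ\in\RR^p,
\end{equation}
where $H$ is known and positive definite. For example, $\tilde\beta$ may be the mean of $n$ Gaussian vectors, with no restriction on $p/n$. It may also be the least squares estimator in a regression with full rank fixed design, standard Gaussian noise and an arbitrary mean vector. Model \eqref{eq:model} is also the limit law of the decorrelated estimator in \cite{ygk}.

Let $C\ne\RR^p$ be a closed convex cone. Write $\|x\|_H^2=x^\top Hx$, and let $\Pi_C$ and $d_C$ be the projection onto $C$ and the distance to $C$ in this norm. The expected negative log likelihood is minimized over $C$ at $\Pi_C\beta^\circ$, where its gradient is $H(\Pi_C\beta^\circ-\beta^\circ)$. Thus the Score Condition holds exactly when $\beta^\circ\in C$. We do not assume it.

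An \emph{estimand} is a map $\rho:\RR^p\to C$ with $\rho(\beta)=\beta$ for all $\beta\in C$. It may depend on $n$ and $H$, and need not be continuous. A \emph{contrast} is a vector $a$ with $a^\top H^{-1}a=1$, so that $a^\top\tilde\beta$ has standard error $n^{-1/2}$. Define
\begin{equation}\label{eq:risk}
\cE(\rho)=\sup_a\ \inf_{\hat\psi}\ \sup_{\beta^\circ\in\RR^p}\Big\{\EE\big(\hat\psi-a^\top\rho(\beta^\circ)\big)^2\Big\}^{1/2},
\qquad \cE^*=\inf_\rho\cE(\rho).
\end{equation}
Each contrast may have its own estimator $\hat\psi$. Algorithm \ref{alg:bag} gives our estimand and our interval.

\begin{algorithm}
\caption{Inference on the bagged projection}\label{alg:bag}
\textbf{Step 1}
\begin{enumerate}
\item[1.1] With $g\sim N(0,H^{-1})$, compute $\delta=\EE\, d_C(g)^2$.
\item[1.2] With $\Theta$ uniform on $[0,1]$ and independent of $g$, define
\begin{equation}\label{eq:bag}
\rbag(\beta)=\EE\,\Pi_C\Big(\beta+\Theta\,\frac{d_C(\beta)}{\sqrt\delta}\,g\Big).
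\end{equation}
\end{enumerate}
\textbf{Step 2}
\begin{enumerate}
\item[2.1] Estimate $a^\top\rbag(\beta^\circ)$ by $\hat\psi=a^\top\rbag(\tilde\beta)$.
\item[2.2] For confidence level $1-\gamma$, report $\hat\psi\pm(1+9\sqrt\delta)/\sqrt{\gamma n}$.
\end{enumerate}
\end{algorithm}

\begin{remark}
The map $\rbag$ takes values in $C$ by convexity, and it fixes $C$ because the perturbation vanishes there. It does not depend on $n$. Both expectations in Step 1 can be approximated by averaging projections of simulated vectors.
\end{remark}

\section{Theoretical result}\label{sec:theory}

Section \ref{sec:assumptions} gives the assumptions and Section \ref{sec:main} the main theorem. Section \ref{sec:delta} evaluates $\delta$ in examples, Section \ref{sec:power} treats the test of the constraint, and Section \ref{sec:proof} proves the main theorem. The symbols $c_1,c_2,\dots$ denote positive absolute constants. The relations $\lesssim$ and $\gtrsim$ hide such constants. We write $x_+=\max(x,0)$ and $x_-=\max(-x,0)$.

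\subsection{Assumptions}\label{sec:assumptions}

Model \eqref{eq:model} is assumed throughout. The guarantee for Algorithm \ref{alg:bag} needs nothing more. The lower bounds concern the following cones.

\paragraph{Rank Condition:} $C=\{\beta:R\beta\ge0\}$, where $R\in\RR^{k\times p}$ has rank $k\ge1$.

\medskip
Under this condition let $V$ be the correlation matrix of $R\tilde\beta$. Define
\begin{equation}\label{eq:kappa}
\tau^2=\min\Big\{y^\top Vy:\ y\ge0,\ \sum_jy_j=1\Big\},\qquad
\kappa=\max\Big\{1,\frac1{\tau^2\delta}\Big\},\qquad \ell=\log(20k).
\end{equation}
The gap between our upper and lower bounds is the factor
\begin{equation}\label{eq:Delta}
\Delta=\exp\Big(c_1\sqrt{\log(\kappa\ell)\,\log\ell}\Big),
\end{equation}
where $c_1$ is sufficiently large.

\begin{remark}\label{rem:Delta}
Since $C$ lies in a half-space, $\delta\ge1/2$. Also $\tau^2\ge\lambda_{\min}(V)/k$, so $\kappa\le2k/\lambda_{\min}(V)$. Hence $\Delta=k^{o(1)}$ whenever $\lambda_{\min}(V)\ge k^{-O(1)}$. If $\kappa$ is at most a fixed power of $\ell$, then so is $\Delta$.
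\end{remark}

\subsection{Main theorem}\label{sec:main}

Call an interval for $a^\top\rho(\beta^\circ)$ \emph{honest} if its coverage is at least $0.95$ for every $\beta^\circ\in\RR^p$.

\begin{theorem}\label{thm:main}
\textup{(a)} Let $C\ne\RR^p$ be any closed convex cone. For all $\beta^\circ\in\RR^p$ and all contrasts $a$,
\begin{equation}\label{eq:upper}
\Big\{\EE\big(a^\top\rbag(\tilde\beta)-a^\top\rbag(\beta^\circ)\big)^2\Big\}^{1/2}\le\frac{1+9\sqrt\delta}{\sqrt n}.
\end{equation}
Hence the interval in Step 2.2 has coverage at least $1-\gamma$. Moreover, $\|\rbag(\beta^\circ)-\beta^\circ\|_H\le\frac32d_C(\beta^\circ)$.

\textup{(b)} Suppose the Rank Condition holds. For every estimand $\rho$ there is a contrast $a$ such that every honest interval $I$ for $a^\top\rho(\beta^\circ)$ satisfies
\begin{equation}\label{eq:lower}
\PP_{\beta^\circ}\Big(\mathrm{length}(I)\ge\Delta^{-1}\sqrt{\delta/n}\Big)\ge\frac13\qquad\text{for some }\beta^\circ\in C .
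\end{equation}
Consequently $(9\Delta)^{-1}\sqrt{\delta/n}\le\cE^*\le11\sqrt{\delta/n}$.
\end{theorem}

The parameter in \eqref{eq:lower} lies in $C$. Protection against a failure of the Score Condition is therefore costly even at points where the condition holds. For well-conditioned systems we determine the exact order.

\begin{theorem}\label{thm:sharp}
Suppose the Rank Condition holds and the eigenvalues of $V$ lie in $[1/\Lambda,\Lambda]$. Then
\begin{equation}
\frac1\Lambda\,\frac{\sqrt{k/n}}{\log^{3/2}(2k)}\ \lesssim\ \cE^*\ \lesssim\ \Lambda\,\frac{\sqrt{k/n}}{\log^{3/2}(2k)} .
\end{equation}
\end{theorem}

The proof, in the supplementary material, uses a second estimand that depends on $n$. For the orthant with $H=I$ we have $\delta=k/2$, so $\Delta$ cannot be replaced by a constant in Theorem \ref{thm:main}. In that case the optimal estimand improves on the projection by a factor of order at least $\log k$, by the result of \cite{cailow} quoted in Section \ref{sec:intro}.

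\begin{remark}
The hard contrast depends on the estimand and may involve many coordinates. This cannot be avoided. For the orthant, each single coordinate of the estimand $(\beta^\circ)_+$ is root-$n$ estimable.
\end{remark}

\subsection{Calculation of $\delta$}\label{sec:delta}

The number $\delta$ is the statistical dimension \cite{almt} of the polar cone of $H^{1/2}C$. Under the Rank Condition, with $y\sim N(0,V)$,
\begin{equation}
\delta=\EE\min_{\eta\ge0}(y-\eta)^\top V^{-1}(y-\eta)=\sum_{i=0}^k(k-i)\,w_i(k,V,\RR^k_+),
\end{equation}
where the $w_i$ are the Chi-bar-squared weights of \cite{shapiro,ygk}. By duality, the square root of the minimum equals $\max\{-z^\top y:z\ge0,\ z^\top Vz\le1\}$. This is at most $\|y\|_\infty/\tau$, so
\begin{equation}\label{eq:deltatau}
\delta\lesssim\ell/\tau^2 .
\end{equation}

Take $H=I$. For the monotone cone $\beta_1\le\dots\le\beta_p$ we have $k=p-1$, $\delta=p-\sum_{i\le p}1/i$ \cite{almt} and $\lambda_{\min}(V)=1-\cos(\pi/p)$. Thus $\sqrt n\,\cE^*=k^{1/2-o(1)}$, as for the orthant. Comparisons with a control behave very differently.

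\begin{proposition}\label{prop:tree}
Let $H=I$ and $C=\{(\beta_0,\dots,\beta_k):\beta_j\ge\beta_0\text{ for all }j\}$, with $k$ even and larger than an absolute constant. Then
\begin{equation}
\cE(\rbag)\lesssim\sqrt{\frac{\log k}{n}},\qquad\cE(\Pi_C)\gtrsim\frac{\sqrt{k/n}}{\log^{3/2}k}.
\end{equation}
\end{proposition}

The proof is in the supplementary material. By Theorem \ref{thm:main}(a), this gain costs at most a factor $3/2$ in the distance from the target to $\beta^\circ$.

\subsection{Power analysis}\label{sec:power}

One may also test the Score Condition itself:
\begin{equation}\label{eq:typeB}
H_0:\beta^\circ\in C\quad\text{versus}\quad H_A:d_C(\beta^\circ)\ge\varepsilon .
\end{equation}
The Chi-bar-squared test of level $\gamma$ rejects when $n\,d_C(\tilde\beta)^2$ exceeds the $1-\gamma$ quantile of $d_C(g)^2$, where $g\sim N(0,H^{-1})$.

\begin{theorem}\label{thm:test}
Suppose the Rank Condition holds. If $\varepsilon\ge2\sqrt{\delta/(\gamma n)}$, both error probabilities of the Chi-bar-squared test are at most $\gamma$. If $\varepsilon\le\Delta^{-1}\sqrt{\delta/n}$, the maximal Type I and Type II errors of any test of \eqref{eq:typeB} sum to at least $0.9$.
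\end{theorem}

\subsection{Proof of Theorems \ref{thm:main} and \ref{thm:test}}\label{sec:proof}

In all proofs we multiply the parameter and the observation by $\sqrt nH^{1/2}$. We then observe $Y=\mu+Z$ with $Z\sim N(0,I)$, contrasts are Euclidean unit vectors, and all errors are multiplied by $\sqrt n$. We keep the name $C$ for the transformed cone. Under the Rank Condition,
\[
C=\{x:\ip{u_j}{x}\ge0,\ j\in[k]\},
\]
where the $u_j$ are linearly independent unit vectors with Gram matrix $V$.

We need four lemmas. The first two adapt known arguments and are proved in the supplementary material.

\begin{lemma}\label{lem:priors}
For each $m\ge1$ there are $\zeta\gtrsim\log^{-3/2}(2m)$ and finitely supported distributions $\pi_0$ on $[0,\infty)$ and $\pi_1$ on $\{-\zeta\}\cup[0,\infty)$ such that $\pi_1\{-\zeta\}\in[1/4,1)$ and
\[
\mathrm{TV}\big(\pi_0*N(0,1),\ \pi_1*N(0,1)\big)\le0.01/m .
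\]
\end{lemma}

Let $a_j$, $j\in J$, be at most $k$ nonzero vectors, and let $\lambda>0$. Positive numbers $w_j$ are called \emph{$\lambda$-weights} of these vectors if
\begin{equation}\label{eq:lewis}
w_j^2=a_j^\top Ga_j,\qquad\text{where}\quad G=(\lambda^2I+A)^{-1},\quad A=\sum_{j\in J}a_ja_j^\top/w_j .
\end{equation}
They are a ridge version of the $\ell_1$ Lewis weights. Given such weights, put
\[
W=\sum_jw_j,\qquad\hat a_j=a_j/w_j,\qquad N_\lambda(x)=\sum_j|\ip{a_j}{x}|+\lambda\sqrt W\|x\| .
\]
Note that $\hat a_j^\top G\hat a_j=1$ and $\tr(GA)=W$.

\begin{lemma}\label{lem:sampling}
$\lambda$-weights exist for every $\lambda>0$. There is $c_2\ge1$ such that the following holds. Draw $J_1,\dots,J_M$ independently with probabilities $w_j/W$, where $M\ge c_2W\ell$. Let $\phi(t)=|t|$ or $\phi(t)=t_-$. With probability at least $0.9$,
\begin{equation}\label{eq:sampling}
\Big|\frac WM\sum_{i=1}^M\phi(\ip{\hat a_{J_i}}{x})-\sum_j\phi(\ip{a_j}{x})\Big|\le\frac14N_\lambda(x)\qquad\text{for all }x .
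\end{equation}
\end{lemma}

We next describe the hard subproblem. For $T\subseteq[k]$ let
\[
E_T=\mathrm{span}\{u_i:i\in T\},\qquad C_T=\{x:\ip{u_i}{x}\ge0\text{ for all }i\in T\}.
\]
A \emph{configuration} consists of disjoint sets $T,B\subseteq[k]$ with $B\ne\emptyset$, positive multiples $b_j$ of $u_j$ for $j\in B$, and a number $\Gamma$, such that
\begin{align}
\dist\Big(\sum_{j\in B}z_jb_j,\ E_T\Big)&\ge\|z\|&&\text{for all }z\in\RR^B,\label{eq:C1}\\
\sum_{j\in B}|\ip{b_j}{x}|&\le\Gamma\|x\|&&\text{for all }x\in C_T.\label{eq:C2}
\end{align}
The constraints in $T$ will be held at equality and those in $B$ will be perturbed. Condition \eqref{eq:C1} makes the perturbation hard to detect. Condition \eqref{eq:C2} makes it expensive to repair.

\begin{lemma}\label{lem:reduction}
Suppose the Rank Condition holds. Given a configuration with $|B|=m$, put $r=c_3m/\{\Gamma\log^{3/2}(2m)\}$, where $c_3$ is sufficiently small.

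\textup{(i)} For every estimand there is a unit contrast for which every honest interval has, at some $\mu\in C$, length at least $r$ with probability at least $1/3$.

\textup{(ii)} The maximal errors of any test of $\mu\in C$ against $d_C(\mu)\ge r$ sum to at least $0.9$.
\end{lemma}

\begin{proof}
Let $F$ be the matrix whose columns are the projections of the $b_j$ onto $E_T^\perp$, and let $D=F(F^\top F)^{-1}$. By \eqref{eq:C1}, $\|D\|\le1$. Moreover $\ip{u_i}{Dz}=0$ for $i\in T$ and $\ip{b_j}{Dz}=z_j$ for $j\in B$. Taking $x=D\mathbf 1$ in \eqref{eq:C2} gives $\Gamma\ge\sqrt m$.

\emph{Two-point bounds.} The cone $C$ has nonempty interior, so for any unit $a$ it contains two points $\mu$ and $\mu+a/2$. Their laws are within $0.2$ in total variation. Under $\mu$, an honest interval thus covers both values with probability at least $0.7$. So (i) holds if $r\le1/2$. Comparing a point $\mu\in C$ with $\ip{u_1}{\mu}=0$ to $\mu-0.1u_1$ shows that (ii) holds if $r\le0.1$. Since $\Gamma\ge\sqrt m$ and $c_3$ is small, we may assume that $m$ exceeds any given absolute constant.

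\emph{Priors.} Take $\pi_0,\pi_1,\zeta$ from Lemma \ref{lem:priors} and let $\eta=\pi_1\{-\zeta\}$. For $i=0,1$, let the pairs $(\epsilon_j,z_j)$, $j\in B$, be independent under $\PP_i$, with the following law.
\begin{itemize}
\item With probability $1/(2-\eta)$, set $\epsilon_j=1$ and draw $z_j$ from $\pi_i$.
\item Otherwise set $\epsilon_j=-1$ and draw $z_j$ from $\pi_1$ conditioned on $[0,\infty)$.
\end{itemize}
Set $\mu=\mu^0+Dz$. Here $\ip{u_j}{\mu^0}=0$ for $j\in T\cup B$, and for all other $j$ the value $\ip{u_j}{\mu^0}$ exceeds the largest possible $\|z\|$. Such a $\mu^0$ exists by linear independence. Under $\PP_0$ we always have $\mu\in C$.

The law of $\epsilon$ is the same under both priors. Given $z$, the observation is distributed as $\mu^0+D(z+\xi)+(I-DD^\top)^{1/2}\xi'$, with $\xi,\xi'$ independent standard Gaussian vectors. Hence the two laws of $(\epsilon,Y)$ are within $0.01$ in total variation.

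Let $B_-=\{j:z_j=-\zeta\}$. Under $\PP_1$ each $j$ lies in $B_-$ with probability $\eta/(2-\eta)\ge1/7$, so $|B_-|\ge m/14$ with probability at least $0.99$. Given $z$, the signs $\epsilon_j$ equal $1$ on $B_-$ and are \emph{independent and uniform} off $B_-$. Put $r_0=\zeta m/(14\Gamma)$, and choose $c_3$ so that $r\le r_0/13$.

\emph{Proof of (ii).} If $\mu+x\in C$, then
\begin{equation}\label{eq:repair}
x\in C_T\qquad\text{and}\qquad\ip{b_j}{x}\ge\zeta\quad\text{for }j\in B_- .
\end{equation}
By \eqref{eq:C2}, $d_C(\mu)\ge\zeta|B_-|/\Gamma$. This is at least $r_0$ with $\PP_1$-probability at least $0.99$, so the errors of any test sum to at least $0.98$.

\emph{Proof of (i).} Let $v_\epsilon=\sum_{j\in B}\epsilon_jb_j$, and let $p_\epsilon$ be its projection onto $C_T$. Then $\|p_\epsilon\|^2=\ip{v_\epsilon}{p_\epsilon}\le\Gamma\|p_\epsilon\|$ by \eqref{eq:C2}. Also $\ip{p_\epsilon}{x}\ge\ip{v_\epsilon}{x}$ for all $x\in C_T$. The choice $x=D\epsilon$ shows that $p_\epsilon\ne0$. Our contrast is $a_\epsilon=p_\epsilon/\|p_\epsilon\|$.

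Let $\rho$ be any estimand. The vector $x=\rho(\mu)-\mu$ satisfies \eqref{eq:repair} and depends only on $z$. Therefore
\begin{equation}
\ip{p_\epsilon}{x}\ge\zeta|B_-|+\sum_{j\in B\setminus B_-}\epsilon_j\ip{b_j}{x},
\end{equation}
and under $\PP_1$ the last sum is symmetric given $z$. It follows that
\begin{equation}\label{eq:shift}
\PP_1\big(\ip{a_\epsilon}{\rho(\mu)-\mu}\ge r_0\big)\ge0.495 .
\end{equation}

For each $\epsilon$ choose any honest interval $I_\epsilon$ for $\ip{a_\epsilon}{\rho(\mu)}$. A standard normal variable exceeds $3$ with probability below $0.01$. By \eqref{eq:shift}, the event $\sup I_\epsilon\ge\ip{a_\epsilon}{Y}+r_0-3$ has $\PP_1$-probability at least $0.435$, and hence $\PP_0$-probability at least $0.425$. Under $\PP_0$ we have $\rho(\mu)=\mu$, so $\inf I_\epsilon\le\ip{a_\epsilon}{Y}+3$ with probability at least $0.94$. Thus
\[
\PP_0\big(\mathrm{length}(I_\epsilon)\ge r_0-6\big)\ge0.365>1/3 .
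\]
This holds for every choice of the intervals $I_\epsilon$. So for at least one $\epsilon$, every honest interval has length at least $r_0-6$ with probability at least $1/3$ at some $\mu\in C$. If $r_0\ge6.5$, then $r_0-6\ge r_0/13\ge r$. Otherwise $r\le1/2$, which was treated above.
\end{proof}

The last lemma finds a configuration whose strength is nearly $\sqrt\delta$. It uses two published results.
\begin{itemize}
\item \emph{Restricted invertibility} \cite{ss}. A nonzero matrix $X$ with $M$ columns has a set of at least $\lfloor\|X\|_F^2/(4\|X\|^2)\rfloor$ columns whose Gram matrix has smallest eigenvalue at least $\|X\|_F^2/(4M)$.
\item \emph{Matrix Chernoff bound} \cite{tropp}. If the $X_i$ are independent positive semidefinite $k\times k$ matrices with $\|X_i\|\le1$ and $\|\sum\EE X_i\|\le\nu$, then $\PP(\|\sum X_i\|\ge6\nu)\le k2^{-6\nu}$.
\end{itemize}

\begin{lemma}\label{lem:geometry}
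Under the Rank Condition there is a configuration with
\[
|B|/\Gamma\ge\sqrt\delta\,\exp\Big(-c_4\sqrt{\log(\kappa\ell)\log\ell}\Big).
\]
\end{lemma}

\begin{proof}
Restricting to the span of the $u_j$ changes neither $\delta$ nor conditions \eqref{eq:C1} and \eqref{eq:C2}. So we take $p=k$.

\emph{Step 1: scaling the constraints.} Consider the convex program
\begin{equation}\label{eq:program}
\min_{P\succ0,\ e\in\RR^k}\ \tfrac12\tr P^2-\log\det P+\tfrac12\|e\|^2\quad\text{s.t.}\quad\|Pu_j\|\le\ip{e}{u_j},\quad j\in[k],
\end{equation}
over symmetric $P$. The objective has compact sublevel sets, and the constraints are strictly feasible by linear independence. So there is a minimizer, with multipliers $y_j\ge0$. Stationarity gives
\[
e=\sum_jy_ju_j,\qquad P(I+A)+(I+A)P=2P^{-1},\qquad\text{where }A=\sum_j\frac{y_ju_ju_j^\top}{\|Pu_j\|}.
\]
Written in an eigenbasis of $P$, the second equation shows that $I+A=P^{-2}$. In particular $P\preceq I$.

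Let $J=\{j:y_j>0\}$, which is nonempty since $e\ne0$, and let $a_j=y_ju_j$. Then $w_j=\|Pa_j\|$ are $1$-weights of the $a_j$, with $G=P^2$. Call their sum $W_0$. Complementary slackness and $W_0=\tr(GA)$ give
\begin{equation}\label{eq:W0}
W_0=\sum_jy_j\ip{e}{u_j}=\|e\|^2,\qquad W_0=\tr(I-P^2)\ge\|I-P\|_F^2 .
\end{equation}

Let $g\sim N(0,I)$ and $\Xi=\max_{j\le k}|\ip{g}{Pu_j}|/\|Pu_j\|$. If $x=\sum_jz_ju_j$ with $z\ge0$ and $\|x\|\le1$, the constraints in \eqref{eq:program} give
\[
|\ip{g}{x}|\le\|(I-P)g\|+\Xi\sum_jz_j\|Pu_j\|\le\|(I-P)g\|+\Xi\|e\| .
\]
The supremum of $-\ip{g}{x}$ over such $x$ is $d_C(g)$, and $\EE\,\Xi^2\lesssim\ell$. By \eqref{eq:W0},
\begin{equation}\label{eq:deltaW}
\delta\lesssim W_0\,\ell .
\end{equation}

\emph{Step 2: choosing two levels.} By \eqref{eq:deltaW} there is $c_5\ge1$ such that $K=c_5\kappa\ell$ satisfies $1/(\tau\sqrt{W_0})\le K$. Put
\[
L=200c_2\ell,\qquad q=\exp\sqrt{\log K\log L},\qquad Q=qL .
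\]
For $i\ge1$ fix $Q^i$-weights of the same vectors $a_j$, and call their sum $W_i$. By \eqref{eq:lewis}, $\lambda$-weights satisfy $w_j\le\|a_j\|/\lambda$. Also $\sum_j\|a_j\|=\sum_jy_j\le\|e\|/\tau$. Hence $W_i\le\sqrt{W_0}/(\tau Q^i)$ for all $i\ge0$. Consequently,
\begin{equation}\label{eq:stop}
W_i\ge W_0L^{-i}\quad\text{implies}\quad q^i\le K,\quad\text{and hence}\quad L^i\le q .
\end{equation}
So there is a first $i\ge0$ with $W_{i+1}\le W_i/L$. For this $i$ we have $W_i\ge W_0L^{-i}$. Write $\lambda=Q^i$ and $W=W_i$. By \eqref{eq:stop} and $L\le Q$,
\begin{equation}\label{eq:levels}
W\ge W_0/q,\qquad\|e\|=\sqrt{W_0}\le\lambda\sqrt W,\qquad W_{i+1}\le W/L .
\end{equation}
We shall find a configuration with
\begin{equation}\label{eq:goal}
|B|/\Gamma\gtrsim\sqrt W/(Q\ell).
\end{equation}
By \eqref{eq:deltaW} and \eqref{eq:levels}, the right side is $\gtrsim\sqrt\delta\,q^{-3/2}\ell^{-5/2}$, which proves the lemma. If $W<200$, take $T=\emptyset$, $B=\{1\}$, $b_1=u_1$ and $\Gamma=1$. Assume from now on that $W\ge200$.

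\emph{Step 3: the set $T$.} Apply Lemma \ref{lem:sampling} at level $Q\lambda$, with $\phi(t)=t_-$ and $\lceil c_2W_{i+1}\ell\rceil$ draws. Fix a sample that satisfies \eqref{eq:sampling}, and let $T$ be its set of indices. Then $|T|\le W/200+1\le W/100$. For $x\in C_T$ the sample sum in \eqref{eq:sampling} vanishes, so
\[
\sum_j|\ip{a_j}{x}|=\ip{e}{x}+2\sum_j\ip{a_j}{x}_-\le\|e\|\|x\|+\tfrac12N_{Q\lambda}(x).
\]
Rearranging gives $\sum_j|\ip{a_j}{x}|\le(2\|e\|+Q\lambda\sqrt{W_{i+1}})\|x\|$. With \eqref{eq:levels} we obtain
\begin{equation}\label{eq:domination}
N_\lambda(x)\le4Q\lambda\sqrt W\,\|x\|\qquad\text{for all }x\in C_T .
\end{equation}

\emph{Step 4: the set $B$.} Now let $w_j,\hat a_j,A,G$ refer to level $\lambda$. The vectors $v_j=G^{1/2}\hat a_j$ have unit length, and $\sum_jw_jv_jv_j^\top=G^{1/2}AG^{1/2}\preceq I$. Let $\tilde v_j$ be the projection of $v_j$ onto the orthogonal complement of $G^{1/2}E_T$. Then
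\[
\sum_jw_j(1-\|\tilde v_j\|^2)\le\dim E_T\le W/100 .
\]
Draw $M=\lceil c_2W\ell\rceil$ indices $J_1,\dots,J_M$ with probabilities $w_j/W$, and let $X$ have columns $\tilde v_{J_1},\dots,\tilde v_{J_M}$. Markov's inequality gives $\|X\|_F^2\ge M/2$ with probability at least $0.98$. The matrix Chernoff bound gives $\|X\|^2\le6M/W$ with probability at least $0.9$. Fix a sample that satisfies both, and also \eqref{eq:sampling} with $\phi(t)=|t|$.

Restricted invertibility yields at least $\lfloor W/48\rfloor\ge W/100$ columns of $X$ with Gram matrix $\succeq I/8$. Their indices are distinct. They lie outside $T$, because $\tilde v_j=0$ for $j\in T$. Let $B$ be the set of these indices and let $b_j=\sqrt8\,\hat a_j/\lambda$. Since $\|G^{1/2}\|\le1/\lambda$,
\[
\dist\Big(\sum_{j\in B}z_jb_j,E_T\Big)\ge\sqrt8\,\dist\Big(\sum_{j\in B}z_jv_j,\ G^{1/2}E_T\Big)=\sqrt8\,\Big\|\sum_{j\in B}z_j\tilde v_j\Big\|\ge\|z\| .
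\]
This is \eqref{eq:C1}. For $x\in C_T$, \eqref{eq:sampling} and \eqref{eq:domination} give
\[
\sum_{j\in B}|\ip{b_j}{x}|\le\frac{\sqrt8}{\lambda}\cdot\frac MW\cdot\frac54N_\lambda(x)\lesssim Q\ell\sqrt W\,\|x\| .
\]
So \eqref{eq:C2} holds with $\Gamma\lesssim Q\ell\sqrt W$, and \eqref{eq:goal} follows.
\end{proof}

We can now prove the theorems.

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
Let $\Pi$ be the projection onto the polar cone $C^\circ$. By Moreau's decomposition, $x=\Pi_Cx+\Pi x$ and
\[
d_C(x)=\|\Pi x\|=\sup\{\ip{v}{x}:v\in C^\circ,\ \|v\|\le1\}.
\]
In particular $d_C$ is subadditive and positively homogeneous. With $g\sim N(0,I)$, define
\[
h_s(x)=\EE\,\Pi(x+sg),\qquad\bar h_t(x)=\int_0^1h_{\theta t}(x)\,d\theta,\qquad t(x)=d_C(x)/\sqrt\delta .
\]
Then $\rbag(x)=x-\bar h_{t(x)}(x)$ and
\begin{equation}\label{eq:hsize}
\|h_s(x)\|\le d_C(x)+s\sqrt\delta .
\end{equation}
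Integrating \eqref{eq:hsize} gives $\|\rbag(x)-x\|\le\frac32d_C(x)$. Put $t=t(\mu)$ and $t'=t(Y)$, and write
\begin{equation}\label{eq:decomp}
\rbag(Y)-\rbag(\mu)=Z-\underbrace{\{\bar h_t(Y)-\bar h_t(\mu)\}}_{R_1}-\underbrace{\{\bar h_{t'}(Y)-\bar h_t(Y)\}}_{R_2}.
\end{equation}

For $R_1$, recall that $\|\Pi x-\Pi x'\|^2\le\ip{x-x'}{\Pi x-\Pi x'}$. Let $g$ be independent of $Z$, and put $\sigma^2=1+s^2$ and $g'=(Z+sg)/\sigma$, so that $\EE(Z\mid g')=g'/\sigma$. By Jensen's inequality,
\begin{align*}
\EE\|h_s(Y)-h_s(\mu)\|^2&\le\EE\ip{Z}{\Pi(\mu+Z+sg)}=\sigma^{-1}\EE\ip{g'}{\Pi(\mu+\sigma g')}\\
&\le\sigma^{-1}\EE\big[d_C(g')\{d_C(\mu)+\sigma d_C(g')\}\big]\le\delta(1+t/\sigma).
\end{align*}
For $s=\theta t$ we have $t/\sigma\le1/\theta$. Minkowski's inequality then gives
\[
(\EE\|R_1\|^2)^{1/2}\le\sqrt\delta\int_0^1\sqrt{1+1/\theta}\,d\theta\le3\sqrt\delta .
\]

For $R_2$, let $t_1=\min(t,t')$ and $t_2=\max(t,t')$. If $t_2=0$ then $R_2=0$. Otherwise $t_2\bar h_{t_2}=t_1\bar h_{t_1}+\int_{t_1}^{t_2}h_s\,ds$. By \eqref{eq:hsize}, $\|h_s(Y)\|\le2t_2\sqrt\delta$ for $s\le t_2$. Therefore
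\[
\|R_2\|\le2\,\frac{t_2-t_1}{t_2}\cdot2t_2\sqrt\delta=4|d_C(Y)-d_C(\mu)|\le4\max\{d_C(Z),d_C(-Z)\},
\]
and $(\EE\|R_2\|^2)^{1/2}\le4\sqrt{2\delta}$. Since $3+4\sqrt2<9$, \eqref{eq:upper} follows from \eqref{eq:decomp}. Chebyshev's inequality gives the coverage.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(b) and Theorem \ref{thm:test}]
Apply Lemma \ref{lem:reduction} to the configuration of Lemma \ref{lem:geometry}. Since $\log(2m)\le\ell$, we have $r\ge\sqrt\delta/\Delta$ when $c_1$ is large enough. This proves \eqref{eq:lower} and the lower bound in Theorem \ref{thm:test}.

An estimator with root mean squared error at most $\varrho$ gives an honest interval of length $2\sqrt{20}\,\varrho\le9\varrho$. This proves the lower bound on $\cE^*$. The upper bound follows from part (a) and $\delta\ge1/2$.

Finally, $d_C(Y)\le d_C(Z)$ for $\mu\in C$, so the Chi-bar-squared test has level $\gamma$. By Markov's inequality its critical value is at most $\delta/\gamma$. If $d_C(\mu)\ge2\sqrt{\delta/\gamma}$, then $d_C(Y)\ge d_C(\mu)-d_C(-Z)>\sqrt{\delta/\gamma}$ with probability at least $1-\gamma$.
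\end{proof}

\begin{remark}
Sparsity does not restore root-$n$ inference. Let $C=\RR^p_+$, let the eigenvalues of $H$ lie in $[1/\Lambda,\Lambda]$, and fix a set $B$ of $s$ coordinates. Then $T=[p]\setminus B$, $b_j=\sqrt\Lambda H^{-1/2}e_j$ and $\Gamma=\Lambda\sqrt s$ form a configuration, where $e_j$ is the $j$th coordinate vector. Both priors in Lemma \ref{lem:reduction} then live on vectors $\beta^\circ$ supported on $B$. For large $s$ we get a lower bound of order $\Lambda^{-1}\sqrt{s/n}\,(\log s)^{-3/2}$. It holds even if coverage is required only for vectors supported on $B$, and $\rho(\beta)=\beta$ only for the non-negative ones among them.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

We have studied constrained inference in the Gaussian model when the Score Condition may fail and the target can be chosen freely. For linearly independent inequalities with polynomially bounded conditioning, the mean of one Chi-bar-squared distribution determines, up to a factor $k^{o(1)}$, both the error of the best estimand and the smallest detectable violation of the constraint. The bagged projection attains this error, while the ordinary projection may not.

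Several questions remain. We do not know whether $\Delta$ can be replaced by a power of $\log(2k\kappa)$. Our results assume Gaussian noise and known $H$, and they do not cover the continuous time diffusion model mentioned in \cite{ygk}. Finally, $\rbag$ need not retain the exact zeros of the projection when the constraint fails. It would be useful to know how much accuracy must be given up to retain them.

\appendix
\section{SUPPLEMENTARY MATERIAL}

We keep the normalization of Section \ref{sec:proof}.

\begin{proof}[Proof of Lemma \ref{lem:priors}]
We match moments, as in \cite{jn,bcg}. Let $\nu=\lceil\log_2(100m)\rceil$, $b^2=\nu/(4\mathrm e)$ and $\zeta=b/\nu^2$. Take the nodes $x_i=b\{1-\cos(i\pi/\nu)\}/2$, $0\le i\le\nu$. Lagrange interpolation gives numbers $l_i$, of sign $(-1)^i$, such that $f(-\zeta)=\sum_il_if(x_i)$ for every polynomial $f$ of degree at most $\nu$. Taking $f(x)=T_\nu(1-2x/b)$, with $T_\nu$ the Chebyshev polynomial, gives
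\[
\sum_i|l_i|=T_\nu(1+2/\nu^2)\le\cosh2<4 .
\]
Taking $f=1$ shows that $S=\sum_i(l_i)_+=1+\sum_i(l_i)_-$ lies in $(1,4)$. Let $\pi_0$ put mass $(l_i)_+/S$ at $x_i$. Let $\pi_1$ put mass $1/S$ at $-\zeta$ and mass $(l_i)_-/S$ at $x_i$.

Both distributions are supported in $[-b,b]$, and their first $\nu$ moments agree. Let $f_0,f_1$ be the densities of their convolutions with the standard normal density $\varphi$. Expanding $f_i/\varphi$ in Hermite polynomials and using $j!\ge(j/\mathrm e)^j$, we get
\[
\|f_0-f_1\|_1^2\le\int\frac{(f_0-f_1)^2}{\varphi}\le\sum_{j>\nu}\frac{4b^{2j}}{j!}\le4\sum_{j>\nu}4^{-j}.
\]
So the total variation distance is at most $2^{-\nu}\le0.01/m$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sampling}]
The function $w\mapsto\log\det(\lambda^2I+\sum_ja_ja_j^\top/w_j)+\sum_jw_j$ tends to infinity when some $w_j$ tends to $0$ or to $\infty$. It therefore has a minimizer, and the first order conditions are \eqref{eq:lewis}.

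The rest follows \cite{talagrand,cohenpeng}. Let $\epsilon_i$ be independent uniform signs and put $b=\sum_i\epsilon_i\hat a_{J_i}$. The contraction principle \cite[Theorem 4.12]{lt} states that $\EE\sup_t|\sum_i\epsilon_i\phi(t_i)|\le2\EE\sup_t|\sum_i\epsilon_it_i|$ over any bounded set, if $\phi$ is $1$-Lipschitz and $\phi(0)=0$. Together with symmetrization, it bounds the expected supremum of the left side of \eqref{eq:sampling} over $N_\lambda(x)\le1$ by
\[
\frac{4W}M\,\EE\sup_{N_\lambda(x)\le1}|\ip{b}{x}| .
\]
Since $\ip{b}{x}=\ip{Gb}{(\lambda^2I+A)x}=\lambda^2\ip{Gb}{x}+\sum_j(\hat a_j^\top Gb)\ip{a_j}{x}$, we have
\[
\sup_{N_\lambda(x)\le1}|\ip{b}{x}|\le\frac{\lambda\|Gb\|}{\sqrt W}+\max_j|\hat a_j^\top Gb| .
\]
For the first term, $\EE\|Gb\|^2=(M/W)\tr(GAG)\le M/\lambda^2$. In the second, $\hat a_j^\top Gb$ is a sum of independent centered variables bounded by $1$, with total variance $(M/W)\,\hat a_j^\top GAG\hat a_j\le M/W$. By Bernstein's inequality the maximum has mean $\lesssim\sqrt{M\ell/W}+\ell$.

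The expected supremum is thus $\lesssim\sqrt{W\ell/M}+W\ell/M$. It is at most $1/40$ if $c_2$ is large. Markov's inequality and homogeneity in $x$ complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
For the lower bound, apply Lemma \ref{lem:reduction} with $T=\emptyset$, $B=[k]$, $b_j=\sqrt\Lambda\,u_j$ and $\Gamma=\Lambda\sqrt k$. We turn to the upper bound.

\emph{Reduction to the orthant.} Let $U$ have rows $u_j^\top$ and put $t=U\mu/\sqrt{2\Lambda}$. Add an independent $N(0,\Lambda I-V)$ vector to $UY$. Then add and subtract an independent $N(0,\Lambda I)$ vector, and divide by $\sqrt{2\Lambda}$. This gives independent $Y',Y''\sim N(t,I_k)$. If $\rho^0$ is an estimand for $\RR^k_+$, then
\[
\rho(\mu)=(I-U^\top V^{-1}U)\mu+\sqrt{2\Lambda}\,U^\top V^{-1}\rho^0(t)
\]
is an estimand for $C$. Unit contrasts of the first term can be estimated with error at most $1$, and $\|U^\top V^{-1}\|\le\sqrt\Lambda$. It therefore suffices to find $\rho^0$ whose unit contrasts can be estimated from $(Y',Y'')$ with error $\lesssim\sqrt k\,\ell^{-3/2}$.

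\emph{The estimand.} We shrink very negative coordinates towards zero, and then raise all coordinates by a common amount that is easy to estimate. Let $b=\sqrt\ell$ and $\zeta=c_6\ell^{-3/2}$, with $c_6$ large. With $\Phi$ the standard normal distribution function, define
\[
\omega(u)=\Phi(u+b),\qquad F(u)=\cos^2\sqrt{u/\zeta},\qquad S(s)=\frac1k\sum_j\omega(t_j)F(t_j+s).
\]
The function $F$ is entire and takes values in $[0,1]$ for $u\ge0$. For $u<0$ it equals $\cosh^2\sqrt{|u|/\zeta}$, which is at least $u^2/(3\zeta^2)$. Let $\mathcal G=\{0,\zeta,2\zeta,\dots,\lceil(b+1)/\zeta\rceil\zeta\}$ and $\chi(v)=\min\{1,(v-1)_+\}$. Put
\[
x=\max_{s\in\mathcal G}s\,\chi(S(s)),\qquad f_j=t_j\omega(t_j)+x .
\]
Set $\rho^0(t)=t$ if $t\ge0$, and $\rho^0(t)=f_+$ otherwise. We claim that
\begin{equation}\label{eq:close}
\|\rho^0(t)-f\|\le1+4\zeta\sqrt k .
\end{equation}

If $t\ge0$, then $S\le1$ on $\mathcal G$, so $x=0$. Also $t_j\{1-\omega(t_j)\}\le\mathrm e^{-b^2/2}\le k^{-1/2}$, and \eqref{eq:close} follows. Otherwise we must bound $\|f_-\|$. Since $u\,\omega(u)\ge-b-1$ for all $u$, we have $f\ge0$ if $x=\max\mathcal G$. In the remaining case let $s$ be the smallest point of $\mathcal G$ with $s>x$. Then $s\le x+\zeta$ and $S(s)<2$. As $t_j\omega(t_j)+s\ge\omega(t_j)(t_j+s)$,
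\[
\sum_j\big(t_j\omega(t_j)+s\big)_-^2\le\sum_j\omega(t_j)(t_j+s)_-^2\le3\zeta^2kS(s)\le6\zeta^2k .
\]
Hence $\|f_-\|\le(1+\sqrt6)\zeta\sqrt k$, which proves \eqref{eq:close}.

\emph{The estimator.} We estimate $S$ without bias, in the spirit of \cite{lns,cailow}. Let $\xi,\xi'$ be independent standard normal variables and define the real function $\hat F(y)=\EE F(y+\mathrm i\xi)$. The mean value property gives $\EE\hat F(u+\xi')=F(u)$. Thus
\[
\hat S(s)=\frac1k\sum_j\mathbf 1\{Y_j'>-b\}\,\hat F(Y_j''+s)
\]
is unbiased for $S(s)$.

For complex $z$ we have $|\cos z|\le\mathrm e^{|\mathrm{Im}\,z|}$ and $(\mathrm{Im}\sqrt z)^2\le(\mathrm{Re}\,z)_-+|\mathrm{Im}\,z|$. Put $d=(t_j+b)_-$, so that $\omega(t_j)\le\mathrm e^{-d^2/2}$. For $s\ge0$, the second moment of the $j$th summand is at most
\[
\mathrm e^{-d^2/2}\,\EE\exp\Big(4\sqrt{(b+d+|\xi|+|\xi'|)/\zeta}\Big)\le2\exp\Big(4\sqrt{b/\zeta}+3c_7\zeta^{-2/3}\Big).
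\]
Here we used the inequality $4\sqrt{v/\zeta}\le v^2/4+c_7\zeta^{-2/3}$ for $v=d,|\xi|,|\xi'|$. The last exponent is at most $\ell/2$ when $c_6$ is large. Hence $\mathrm{Var}\,\hat S(s)\lesssim k^{-1/2}$.

Let $\hat x=\max_{s\in\mathcal G}s\,\chi(\hat S(s))$. Since $\max\mathcal G\lesssim\sqrt\ell$ and $|\mathcal G|\lesssim\ell^2$, we have $\EE(\hat x-x)^2\lesssim\ell^3k^{-1/2}$. The variables $\mathbf 1\{Y_j'>-b\}Y_j''$ are independent, with means $t_j\omega(t_j)$ and variances at most $1+t_j^2\omega(t_j)\{1-\omega(t_j)\}\lesssim\ell$. For a unit vector $a$, use
\[
\hat\psi=\sum_ja_j\big(\mathbf 1\{Y_j'>-b\}Y_j''+\hat x\big).
\]
By \eqref{eq:close}, its root mean squared error for $\ip{a}{\rho^0(t)}$ is
\[
\lesssim\sqrt\ell+k^{1/4}\ell^{3/2}+1+\zeta\sqrt k\ \lesssim\ \sqrt k\,\ell^{-3/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:tree}]
All off-diagonal entries of $V$ equal $1/2$, so $\tau^2\ge1/2$. The first claim follows from \eqref{eq:deltatau} and Theorem \ref{thm:main}(a).

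The projection of $\mu$ has coordinates $t$ and $\max(\mu_j,t)$, $1\le j\le k$, where $t$ is the unique root of
\[
t-\mu_0+\sum_{j=1}^k(t-\mu_j)_+=0 .
\]
Write $k=2m$ and take $\pi_0,\pi_1,\zeta$ from Lemma \ref{lem:priors}. Set $\mu_0=m\zeta$ and $\mu_j=-\zeta$ for $j>m$. Draw $\mu_1,\dots,\mu_m$ independently from $\pi_i$, and let $N$ be the number of them equal to $-\zeta$. Then $t=-\zeta N/(m+1+N)$. The unit contrast $m^{-1/2}\sum_{j>m}(\Pi_C\mu)_j$ equals $\sqrt m\,t$.

Under $\pi_0$ this contrast is $0$. Under $\pi_1$ and for large $m$, we have $N\ge m/8$ with probability at least $0.99$, and then the contrast is at most $-\sqrt m\,\zeta/17$. The two laws of $Y$ are within $0.01$ in total variation. So every estimator errs by at least $\sqrt m\,\zeta/34$ with probability at least $0.49$ under one of the priors. This proves the second claim.
\end{proof}

\end{document}
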